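# COOPERATIVE IDENTIFICATION WITH A COMMON INFINITE-ORDER NOISE MODEL: TWO INDEPENDENT FEEDBACK LOOPS RECOVER THE LAI–WEI RATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how much excitation a sensor network needs to identify a feedback system whose noise is colored by an unknown filter of infinite order. The outputs are scalar, the regressors grow at most polynomially, and the innovations are nondegenerate sub-Gaussian martingale differences. All sensors share one minimum-phase noise filter with $\sum_j j^{2\beta}C_j^2<\infty$ for a known $\beta>1/2$. Let $\lambda_T$ be the excitation of the system parameter that remains after regularized regression on past innovations. If the network consists of two known groups with independent signals, we construct a batch estimator whose squared error is $O(\log T/\lambda_T)$ almost surely. This is the Lai–Wei rate for white noise, and it requires neither a positive real condition nor knowledge of the feedback laws. Without independence, the critical excitation exponent is $1/(2\beta+1)$: the condition $\lambda_T\ge T^\gamma$ suffices for every larger $\gamma$, and for every smaller $\gamma$ it suffices for no estimator. In particular, there is a family of polynomially excited loops that cannot be identified from one sensor but can be identified at a polynomial rate from two.

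**Key words.** cooperative identification, colored noise, infinite-order model, excitation condition, instrumental variables, sensor network

**MSC codes.** 93B30, 93E12, 93A16

## 1. Introduction

Sensors that exchange information can identify a system that none of them can identify alone. The usual explanation is that information adds up: a direction that is not excited at one sensor may be excited at another. A basic task of the theory is to determine how much joint excitation is needed when the regressors are generated by feedback.

For white noise, the benchmark is due to Lai and Wei [13]. The squared error of least squares (LS) is $O(\log\lambda_{\max}/\lambda_{\min})$, in terms of the extreme eigenvalues of the information matrix. Xie, Zhang, and Guo [19] obtained the network version. For moving average noise of finite order, extended LS has the same rate under a strictly positive real (SPR) condition [5], and Guo and Huang [10] avoided that condition by using regressions of increasing order. Gan, Yan, Chen, and Liu [9] considered sensors that share both the system parameter and a finite-order noise filter. They proved convergence of a distributed extended stochastic gradient algorithm under an SPR condition and a logarithmic bound on the condition number. They left open the case of a noise model with infinitely many unknown parameters.

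Existing methods pay for such a model with additional excitation. Distributed LS with infinitely many parameters was recently analyzed in [8, 7]. The bound in [8, Theorem 5.1] contains the fitted order times a logarithm, plus the accumulated truncation error. For polynomially decaying coefficients, this sum generally grows like a power of time.

Even a single coordinate of an adaptive regression carries a dimension factor in the worst case [11]; see also [14]. Lin et al. [16] remove this factor when the nuisance regressors are independent of the adaptive ones, and Lin, Khamaru, and Wainwright [15] treat nuisance parameters under a known sampling policy. Neither setting covers an unknown controller that reacts to past noise.

In this paper, we show that sharing a noise filter, as in [9], produces a second kind of cooperative effect. We consider scalar outputs, polynomially bounded regressors, nondegenerate sub-Gaussian innovations, and a minimum-phase filter of known smoothness $\beta>1/2$. With the excitation $\lambda_T$ defined in (3.2), we prove the following.

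- If the network splits into two known groups with independent signals, the squared error $O(\log T/\lambda_T)$ is attainable (Theorem 4.4). One sensor per group is enough, and the feedback within each group is arbitrary.
- For a general network, $O(T^{1/(2\beta+1)}\log T/\lambda_T)$ is attainable (Theorem 4.5).
- The exponent $1/(2\beta+1)$ cannot be lowered for one sensor, or for any number of sensors with coupled controllers. Below it no estimator is consistent, even with Gaussian noise and a known controller (Theorem 4.6).

Thus independence between two loops lowers the required excitation from a power of $T$ to anything that outgrows $\log T$. The main construction is an instrument whose correlation with past noise in one group is canceled in the other group. The cancellation uses the future of the first group, but it preserves the martingale structure because the groups are independent.

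Several ingredients have precedents. We use sample splitting as in Newey and Robins [17], balancing weights as in [2], predictable decorrelating weights as in [6], and estimation by pairwise tests as in [4]. Theorem 4.5 is a minimum complexity argument of the type in [3]. The lower bound uses the Bayesian embedding of LS [18, 12]. As in the counterexample of [13], its regressor is built from a running estimate. To our knowledge, the two-group rate and the critical exponent without independence are new.

Section 2 collects preliminaries. Section 3 gives the model and the algorithm, and section 4 gives the main results. The longer proofs are in section 5. Section 6 contains an example, and section 7 concludes.

## 2. Preliminaries

### 2.1. Graphs and signals

The sensors $\mathcal V=\{1,\dots,n\}$ communicate over a connected undirected graph $\mathcal G$. A *signal* is a real array $x=(x_k^i)$, $i\in\mathcal V$, with $x_k^i=0$ for $k\le0$. A *block* is a set $J=\mathcal U\times I$, where $\mathcal U\subset\mathcal V$ is nonempty and $I$ is an interval of positive integers. Its duration is denoted by $|J|$ and its indicator by $1_J$. We put

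$$\langle x,x'\rangle_J=\sum_{(i,k)\in J}x_k^ix_k'^i,\qquad \|x\|_J^2=\langle x,x\rangle_J,\qquad [t]=\mathcal V\times\{1,\dots,t\}.$$

The Euclidean norm of a vector $v$ is $|v|$. The symbols $\lesssim$, $\asymp$, $O$, and $o$ refer to large times. Their constants may depend on the system and the sample path, but are uniform over the candidates, blocks, and filters that vary in the statement.

### 2.2. Filters

A filter is a real power series $F=\sum_{j\ge0}F_jz^j$, acting by $(Fx)_k^i=\sum_jF_jx_{k-j}^i$. It is *monic* if $F_0=1$. Its truncation at degree $p$ is $F_{\le p}$. We write $|F|_1$ and $|F|_2$ for the $\ell^1$ and $\ell^2$ norms of its coefficients, and

$$\|F\|_\beta^2=\sum_j(1+j)^{2\beta}F_j^2,\qquad \|F\|_{\beta,T}^2=T|F|_2^2+\|F\|_\beta^2 .$$

Fix $\beta>1/2$. Let $\mathcal H$ be the Hilbert space with norm $\|\cdot\|_\beta$ and inner product $(\cdot,\cdot)$, and let $\mathcal H_0=\{F\in\mathcal H:F_0=0\}$. The Young and Cauchy–Schwarz inequalities give

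$$\|Fx\|_{[t]}\le|F|_1\|x\|_{[t]},\qquad |F|_1\lesssim\|F\|_\beta,\qquad |F|_1^2\lesssim T^{\frac1{2\beta}-1}\|F\|_{\beta,T}^2. \tag{2.1}$$

Since $(1+j_1+\dots+j_q)^\beta\le q^\beta\sum_l(1+j_l)^\beta$, we also have

$$\|FF'\|_\beta\lesssim\|F\|_\beta\|F'\|_\beta,\qquad \|F^q\|_\beta\le q^{\beta+1}|F|_1^{q-1}\|F\|_\beta. \tag{2.2}$$

So $\mathcal H$ is a Banach algebra under an equivalent norm, and inversion is continuous. Polynomials are dense and $z$ has spectral radius one. By Gelfand theory, $F$ is invertible in $\mathcal H$ exactly when it has no zero in $|z|\le1$.

### 2.3. Stochastic processes

A signal $u$ is *predictable* for a filtration $\{\mathscr F_k\}$ if each $u_k^i$ is $\mathscr F_{k-1}$-measurable. We use the following standard bound (cf. [1]).

**Lemma 2.1.** *Suppose that $w^i$, $i\in\mathcal U$, are adapted and that $\mathbb E[e^{\tau w^i_{k+1}}|\mathscr F_k]\le e^{\sigma^2\tau^2/2}$ for all real $\tau$. Let $u$ be predictable and vanish at sensors outside $\mathcal U$. For $c,x>0$, with probability at least $1-e^{-x}$,*

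$$\langle u,w\rangle_{[T]}^2\le n\sigma^2\big(c+\|u\|_{[T]}^2\big)\big(2x+\log(1+\|u\|_{[T]}^2/c)\big).$$

*Proof.* Hölder's inequality over the sensors and successive conditioning show that $\exp(\tau\langle u,w\rangle_{[T]}-n\sigma^2\tau^2\|u\|_{[T]}^2/2)$ has mean at most one. Integrate over $\tau\sim N(0,1/(n\sigma^2c))$ and apply Markov's inequality. ∎

Suppose that for each $T$ we have a deterministically indexed family of at most $T^b$ such signals, possibly for different filtrations. Take $c=1/T$ and $x=(b+2)\log T$. By the Borel–Cantelli lemma, almost surely (a.s.) all members with $\|u\|_{[T]}\le T^b$ satisfy

$$|\langle u,w\rangle_{[T]}|\lesssim\sqrt{\log T}\,\big(\|u\|_{[T]}+T^{-1/2}\big). \tag{2.3}$$

## 3. Problem formulation

### 3.1. System description

Sensor $i$ observes a regressor $\phi_k^i\in\mathbb R^m$ and a scalar output

$$y_{k+1}^i=\theta^\top\phi_k^i+w_{k+1}^i+\sum_{j\ge1}C_jw_{k+1-j}^i,\qquad k\ge0. \tag{3.1}$$

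The parameter $\theta$ and the monic filter $C$ are unknown and common to all sensors. This is the scalar-output model of [9] with infinite noise order.

Let $\phi[v]$ denote the signal with values $v^\top\phi_{k-1}^i$. The residual of a candidate $\vartheta\in\mathbb R^m$ is

$$e(\vartheta)=y-\phi[\vartheta]=\phi[\theta-\vartheta]+Cw.$$

Define

$$r_T=1+\sum_{i=1}^n\sum_{k=0}^{T-1}|\phi_k^i|^2,\qquad \lambda_T=\min_{|v|=1}\ \min_{c\in\mathcal H_0}\Big\{\|\phi[v]+cw\|_{[T]}^2+\|c\|_\beta^2\Big\}. \tag{3.2}$$

To interpret $\lambda_T$, form the network information matrix of the extended regressors $(\phi_k^i,w_k^i,w_{k-1}^i,\dots)$, and add the fixed matrix $\mathrm{diag}\{(1+j)^{2\beta}\}$ to its noise block. Then $\lambda_T$ is the smallest eigenvalue of the Schur complement of that block.

Excitation has to be measured relative to past noise. Indeed, if $\phi[v]+cw=0$, all the systems $(\theta+tv,C+tc)$ explain the same data.

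### 3.2. Cross-sensor instrumental variable algorithm

Let $\mathcal V=\mathcal V_1\cup\mathcal V_2$ be a partition into nonempty groups. For a horizon $T$, put

$$L=\lceil\log T\rceil,\qquad \eta=L^{-3},\qquad p=\lfloor e^{\sqrt L}\rfloor,\qquad N=\lceil Tr_T\rceil .$$

The candidates are $\Theta_T=\{\vartheta\in N^{-1}\mathbb Z^m:|\vartheta|\le N\}$. For $a=1,2$, define the *long blocks*

$$A^a=\mathcal V_a\times[1,T/2],\qquad B^a=\mathcal V_a\times(T/2,T],\qquad D^a=\mathcal V_{3-a}\times[1,T].$$

Cut each $J\in\{B^a,D^a\}$ in time into consecutive pieces $J_0,J_1,\dots,J_L$. The *short pieces* $J_1,\dots,J_L$ each have duration $\lfloor T/L^2\rfloor$. Let $\mathcal B$ consist of all long blocks and all pieces.

For a candidate $\vartheta$, write $e=e(\vartheta)$. For $J\in\mathcal B$, define a weight $\omega_J$ and an operator $G_J$ on $\mathcal H_0$ by

$$\omega_J=\frac{T}{1+\|e\|_J^2},\qquad (g,G_Jh)=\omega_J\langle ge,he\rangle_J+(g,h).$$

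The ridge fit of a signal $x$ on the past of $e$ over $A^a$ is

$$\mathsf R^ax=\arg\min_{h\in\mathcal H_0}\big\{\omega_{A^a}\|x-he\|_{A^a}^2+\|h\|_\beta^2\big\}.$$

These objects all depend on $\vartheta$. Only lags below $T$ meet the data, so they are computed with finite matrices.

---

**Algorithm 3.1.** Cross-sensor instrumental variable algorithm.

**Input:** $\beta$, the partition, and the data up to time $T$.

**Step 1. Fit whitening filters.** For $\vartheta\in\Theta_T$ and $a=1,2$, set $\hat H^a(\vartheta)=(1-\mathsf R^ae)_{\le p}$.

**Step 2. Compare candidates.** For each $\vartheta,\vartheta'\in\Theta_T$ and $a=1,2$, write $A,B,D$ for $A^a,B^a,D^a$, and set

$$\hat w=\hat H^a(\vartheta')e(\vartheta'),\qquad \hat h=\mathsf R^a(e-\hat w),\qquad \hat s=(1-\hat h)e-\hat w.$$

For $J\in\mathcal B$, define $b_J\in\mathcal H_0$ by $(b_J,g)=\omega_J\langle\hat s,ge\rangle_J-(\hat h,g)$.

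**Step 3. Balance across the groups.** Set

$$g_0^B=G_A^{-1}b_D,\qquad g_0^D=G_A^{-1}b_B,\qquad g_{l+1}^J=(I-G_A^{-1}G_{J_l})g_l^J,$$

for $J\in\{B,D\}$ and $0\le l\le L$. Define the instrument

$$u=\omega_J\hat s-\omega_{J_l}\,g_l^Je\ \text{ on }J_l,\qquad u=0\ \text{ on }A.$$

Put $S=\langle u,e\rangle_{[T]}$ and $V=1+\|\hat s\|_{[T]}^2+\|\hat h\|_\beta^2$.

**Step 4. Select.** Let $M_T(\vartheta)$ be the least positive integer $M$ for which the following hold, or $\infty$ if there is none.

- (T1) $(1-\eta)G_{J'}\le G_J\le(1+\eta)G_{J'}$ for all $J,J'\in\mathcal B$.
- (T2) $M^{-1}\le(1+\|e\|_J^2)/|J|\le M$ and $(h,G_Jh)\ge T|h|_2^2/M$ for all $J\in\mathcal B$ and $h\in\mathcal H_0$.
- (T3) $\hat H^1(\vartheta)$ is invertible in $\mathcal H$, and $\|\hat H^1(\vartheta)^{-1}\|_\beta\le M$.
- (T4) $S\le M\sqrt{LV}$ for all $\vartheta'\in\Theta_T$ and $a=1,2$.

**Output:** the lexicographically first minimizer $\hat\theta_T$ of $M_T$, and $\hat C_T=\hat H^1(\hat\theta_T)^{-1}$. If $T$ is too small to form the pieces, or all scores are infinite, output $(0,1)$.

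---

The signal $\hat s$ is a difference of two prediction errors, so the current output cancels in it. It cannot serve as an instrument by itself, because it is correlated with past noise. This correlation is measured by $b_B$ and $b_D$. Step 3 cancels $b_B$ on $D$ and $b_D$ on $B$. The piece $J_0$ removes most of it, and the short pieces remove the remainder.

The algorithm is a batch procedure. By relaying data to neighbors, every sensor can compute its output with a delay equal to the diameter of $\mathcal G$. We do not optimize computation or communication.

## 4. The main results

### 4.1. Assumptions

**Assumption 4.1.** $C\in\mathcal H$, and $C(z)\ne0$ for $|z|\le1$. We write $H=C^{-1}$.

**Assumption 4.2.** The variables $\phi_k^i,w_k^i$ are adapted to a filtration $\{\mathscr F_k\}$. For some constants $\sigma,\sigma_0>0$ and all $i,k,\tau$,

$$\mathbb E[e^{\tau w_{k+1}^i}|\mathscr F_k]\le e^{\sigma^2\tau^2/2},\qquad \mathbb E[(w_{k+1}^i)^2|\mathscr F_k]\ge\sigma_0^2 .$$

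**Assumption 4.3.** $\log r_T=O(\log T)$ a.s.

**Assumption 4.4 (two independent groups).** For $a=1,2$, there is a filtration $\{\mathscr F_k^a\}$ for which the sensors in $\mathcal V_a$ satisfy Assumption 4.2, and for which the regressors and innovations of $\mathcal V_{3-a}$ at all times are $\mathscr F_0^a$-measurable.

*Remark 4.1.* Given Assumption 4.2, Assumption 4.4 holds whenever the two groups' signal processes are independent. Conditional independence given $\mathscr F_0$ is also enough, which allows common reference signals. The innovations may be heteroscedastic, and their laws may differ across sensors. The assumption does in general exclude feeding the exchanged data back into the controllers. Theorem 4.6 shows that it cannot be dropped.

### 4.2. Convergence results

We begin with three lemmas, which are proved in section 5. The first says that filtered innovations have the expected energy, uniformly over all filters.

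**Lemma 4.1.** *Under Assumption 4.2, there is $\kappa\in(0,1)$ such that a.s., for all large $T$, all blocks $J\subset[T]$, and all $F\in\mathcal H$,*

$$\Big|\|Fw\|_J^2-\|w\|_J^2|F|_2^2\Big|\le T^{-\kappa}\|F\|_{\beta,T}^2. \tag{4.1}$$

*Moreover, $\max_{i,\,k\le T}|w_k^i|\lesssim\sqrt{\log T}$, and $\|w\|_J^2\asymp|J|$ whenever $|J|\ge T^{3/4}$.*

For invertible $C\in\mathcal H$ we have $|FC|_2\asymp|F|_2$ and $\|FC\|_\beta\asymp\|F\|_\beta$. Hence, on the same event and for every such $C$,

$$\|FCw\|_{[T]}^2+\|F\|_\beta^2\asymp\|F\|_{\beta,T}^2\qquad(F\in\mathcal H). \tag{4.2}$$

Let $\theta_T^\circ$ be a point of $\Theta_T$ nearest to $\theta$. By the choice of $N$,

$$e(\theta_T^\circ)=Cw+\delta,\qquad \|\delta\|_{[T]}\lesssim T^{-1}. \tag{4.3}$$

**Lemma 4.2.** *Under Assumptions 4.1–4.4, a.s. $M_T(\theta_T^\circ)=O(1)$ and $\|\hat H^a(\theta_T^\circ)-H\|_\beta\to0$ for $a=1,2$.*

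**Lemma 4.3.** *Under Assumptions 4.1–4.4, the following holds a.s. for each fixed $M$ and all large $T$. For every $\vartheta\in\Theta_T$ with $M_T(\vartheta)\le M$, there is an invertible monic $F\in\mathcal H$ such that*

$$\|Fe(\vartheta)-w\|_{[T]}^2+\|F^{-1}\|_\beta^2\lesssim\log T,\qquad |F^{-1}-\hat H^1(\vartheta)^{-1}|_1=o(1).$$

**Theorem 4.4.** *Under Assumptions 4.1–4.4, Algorithm 3.1 satisfies*

$$\lambda_T\,|\hat\theta_T-\theta|^2=O(\log T)\quad\text{a.s.}$$

*In particular, $\hat\theta_T\to\theta$ a.s. on the event $\{\lambda_T/\log T\to\infty\}$. If also $r_T=O(T)$, then $|\hat C_T-C|_1\to0$ a.s. on that event.*

*Proof.* For any $\vartheta$ and any invertible monic $F$,

$$\phi[\theta-\vartheta]+(C-F^{-1})w=F^{-1}\big(Fe(\vartheta)-w\big). \tag{4.4}$$

Since $C-F^{-1}\in\mathcal H_0$, homogeneity in (3.2) gives

$$\lambda_T|\theta-\vartheta|^2\le|F^{-1}|_1^2\,\|Fe(\vartheta)-w\|_{[T]}^2+\|C-F^{-1}\|_\beta^2. \tag{4.5}$$

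By Lemma 4.2, $M_T(\hat\theta_T)=O(1)$. Take $F$ from Lemma 4.3 with $\vartheta=\hat\theta_T$. By (T3), $|F^{-1}|_1=O(1)$. Thus the right side of (4.5) is $O(\log T)$.

Under the additional conditions, (4.4) gives

$$\|(C-F^{-1})w\|_{[T]}^2\lesssim\log T+r_T|\hat\theta_T-\theta|^2=o(T).$$

By (4.1), $|C-F^{-1}|_2\to0$, and so $|C-\hat C_T|_2\to0$. Since $\hat C_T$ is bounded in $\mathcal H$, its $\ell^1$ tails are uniformly small. Convergence in $\ell^1$ follows. ∎

We next drop Assumption 4.4. Put $q=\lceil T^{1/(2\beta+1)}\rceil$ and $\rho=q\log T$. Let $(\check\theta_T,\check F_T)$ minimize

$$\|Fe(\vartheta)\|_{[T]}^2+\rho\,\|F^{-1}\|_\beta$$

over $\vartheta\in\Theta_T$ and over invertible monic polynomials $F$ of degree at most $q$ with coefficients in $T^{-1}\mathbb Z\cap[-T,T]$.

**Theorem 4.5.** *Under Assumptions 4.1–4.3, for any $n\ge1$,*

$$\lambda_T\,|\check\theta_T-\theta|^2=O\big(T^{1/(2\beta+1)}\log T\big)\quad\text{a.s.}$$

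*Proof.* It suffices to work, for each integer $b$, on the event that $N\le T^b$ eventually. There $\Theta_T$ lies in a deterministic set of polynomial size, so the pairs $(\vartheta,F)$ lie in a deterministic set of size $e^{O(\rho)}$.

For each pair, $s=Fe(\vartheta)-w$ is predictable and has polynomially bounded norm. Apply Lemma 2.1 with $c=1$ and $x$ a large multiple of $\rho$. This gives $|\langle s,w\rangle_{[T]}|\lesssim\sqrt\rho\,(1+\|s\|_{[T]})$ for all pairs, a.s. Therefore

$$\tfrac12\|s\|_{[T]}^2-O(\rho)\le\|Fe(\vartheta)\|_{[T]}^2-\|w\|_{[T]}^2\le2\|s\|_{[T]}^2+O(\rho).$$

Let $F^\circ$ be $H_{\le q}$ with its coefficients rounded to $T^{-1}\mathbb Z$. Then $\|F^\circ-H\|_\beta\to0$ and $T|F^\circ-H|_2^2\lesssim Tq^{-2\beta}+q/T\lesssim q$. By (4.2) and (4.3), the pair $(\theta_T^\circ,F^\circ)$ has $\|s\|_{[T]}^2\lesssim q$ and penalty $O(\rho)$. The minimizer therefore has $\|s\|_{[T]}^2\lesssim\rho$ and $\|\check F_T^{-1}\|_\beta\lesssim1$. Now apply (4.5). ∎

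The exponent in Theorem 4.5 cannot be improved by any method.

**Theorem 4.6.** *Let $m=1$, $n\ge1$, $\beta>1/2$, $0<\gamma<1/(2\beta+1)$, and $\varepsilon>0$. Let the $w_k^i$ be independent $N(0,1)$ variables. There are a deterministic causal feedback law, which uses the outputs of all $n$ sensors, and a family $\mathcal S$ of systems $(\theta,C)$ with the following properties.*

*(i) Every member has $\theta\in\{0,1\}$ and $\|C-1\|_\beta\le\varepsilon$, satisfies Assumptions 4.1–4.3, and has $r_T=O(T)$ and $\lambda_T/T^\gamma\to\infty$ a.s.*

*(ii) No estimator based on the data of the whole network converges to $\theta$ in probability for every member of $\mathcal S$.*

The proof is given in subsection 5.3. The estimator in (ii) may know the feedback law, the noise law, and $\mathcal S$. For small $\varepsilon$, both $C-\frac12$ and $C^{-1}-\frac12$ are SPR, so positive realness does not remove the obstruction.

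## 5. Proofs of Lemmas 4.1–4.3 and Theorem 4.6

### 5.1. Proof of Lemma 4.1

It suffices to treat one sensor and then sum. Let $I$ range over the intervals in $[1,T]$, and let $\|\cdot\|$ be the norm of $\ell^2(\mathbb N)$.

The bound on $\max|w_k|$ follows from (2.3). The martingale differences $w_k^2-\mathbb E[w_k^2|\mathscr F_{k-1}]$ have bounded moments of every order. By Burkholder's inequality and the Borel–Cantelli lemma, their sums over all $I$ are eventually at most $T^{2/3}$ in absolute value. The conditional variances lie in $[\sigma_0^2,\sigma^2]$, so $\|w\|_I^2\asymp|I|$ for $|I|\ge T^{3/4}$.

Apply (2.3) to sines and cosines on a frequency grid of mesh $T^{-3}$, and bound the derivative between grid points. This gives

$$\sup_f\Big|\sum_{k\in I}w_ke^{\mathrm ikf}\Big|\lesssim\sqrt{|I|\log T},\qquad \|F(w1_I)\|\lesssim\sqrt{|I|\log T}\,|F|_2, \tag{5.1}$$

where the second bound follows from the first by Parseval's identity.

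Fix $\alpha\in(1/(2\beta),1)$, and put $q=\lceil T^\alpha\rceil$ and $P=F_{\le q}$. Then $|F-P|_2\le q^{-\beta}\|F\|_\beta$.

Consider the sequence $1_I\cdot Pw-P(w1_I)$. On $I$ it equals $P(w1_{I'})$, where $I'$ consists of the at most $q$ instants just before $I$. Off $I$ it equals $-P(w1_{I''})$, where $I''$ consists of the last $\min(q,|I|)$ instants of $I$. Hence (5.1) gives

$$\big|\|Fw\|_I-\|P(w1_I)\|\big|\lesssim\sqrt{\log T}\,\big(\sqrt T\,q^{-\beta}+\sqrt{q/T}\big)\|F\|_{\beta,T}. \tag{5.2}$$

Since $P$ has degree at most $q$,

$$\|P(w1_I)\|^2=\|w\|_I^2|P|_2^2+\frac1\pi\int_0^{2\pi}|P(e^{\mathrm if})|^2Z_I(f)\,df,$$

where

$$Z_I(f)=\sum_{k\in I}w_k\sum_{1\le j\le q,\ k-j\in I}w_{k-j}\cos jf .$$

The inner sums are predictable, and they are $O(\sqrt{q\log T})$ by (5.1). Applying (2.3) on the same grid gives $\sup_f|Z_I(f)|\lesssim\sqrt{Tq}\log T$. Consequently,

$$\big|\|P(w1_I)\|^2-\|w\|_I^2|F|_2^2\big|\lesssim\big(\sqrt{q/T}\log T+Tq^{-2\beta}\big)\|F\|_{\beta,T}^2. \tag{5.3}$$

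The factors on the right of (5.2) and (5.3) are bounded by a negative power of $T$. In particular, $\|P(w1_I)\|\lesssim\|F\|_{\beta,T}$. Combining the two estimates proves (4.1). ∎

### 5.2. Proofs of Lemmas 4.2 and 4.3

As in the proof of Theorem 4.5, we may assume that $\Theta_T$ lies in a deterministic set of polynomial size. Then (2.3) applies to all candidates and pairs at once.

Fix $M$, and let constants depend on it. Call $\vartheta$ *regular* if (T1) and (T2) hold. Fix $a$, and put

$$|g|_G^2=(g,G_Ag),\qquad |b|_*^2=(b,G_A^{-1}b).$$

In this subsection, signal norms and inner products without a subscript are over $[T]$.

For regular $\vartheta$, the weights satisfy $\omega\asymp1$ on the long blocks and on the pieces $J_0$, and $\omega\asymp L^2$ on the short pieces. Since $[T]=D^1\cup D^2$, we also have

$$\|ge\|_J^2+\|g\|_\beta^2\asymp|g|_G^2\qquad(g\in\mathcal H_0) \tag{5.4}$$

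when $J$ is a long block or $J=[T]$. With $\hat w$ as in Step 2, define

$$Q_J(h)=\omega_J\|(1-h)e-\hat w\|_J^2+\|h\|_\beta^2 .$$

Then $\hat h$ minimizes $Q_A$, and

$$Q_J(\hat h+g)=Q_J(\hat h)-2(b_J,g)+(g,G_Jg). \tag{5.5}$$

The next lemma contains the cancellation on which the algorithm rests.

**Lemma 5.1.** *Almost surely, uniformly over regular $\vartheta$ and all $\vartheta'\in\Theta_T$:*

*(a) $\|u\|\lesssim\sqrt V$, and $|\langle u,he\rangle|\lesssim\sqrt V\,\|h\|_\beta$ for all $h\in\mathcal H_0$;*

*(b) $|\langle u,w\rangle|\lesssim\sqrt{LV}$;*

*(c) there is $g\in\mathcal H_0$ with $|g|_G\lesssim\sqrt V$ and*

$$Q_B(\hat h+g)+Q_D(\hat h+g)\le\langle u,\hat s+\hat he\rangle+o(V).$$

*Proof.* (a) By the Cauchy–Schwarz inequality and (T1), $|b_J|_*^2\lesssim Q_J(\hat h)$. This is $O(V)$ on the long blocks and $O(L^2V)$ on the short pieces.

The operator $I-G_A^{-1}G_{J_l}$ is self-adjoint for the inner product defining $|\cdot|_G$, and its norm is at most $\eta$. Hence

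$$|g_l^J|_G\lesssim\eta^l\sqrt V,\qquad \sum_{l=0}^L\omega_{J_l}\|g_l^Je\|_{J_l}\lesssim\Big(1+L\sum_{l\ge1}\eta^l\Big)\sqrt V\lesssim\sqrt V. \tag{5.6}$$

This gives $\|u\|\lesssim\sqrt V$.

The recursion in Step 3 telescopes:

$$\sum_{J\in\{B,D\}}\sum_{l=0}^LG_{J_l}g_l^J=b_B+b_D-\varrho,\qquad \varrho=G_A(g_{L+1}^B+g_{L+1}^D).$$

Since $\|he\|_A\le|h|_1\|e\|_A$, the operator norm of $G_A$ on $\mathcal H_0$ is $O(T)$. Thus $\|\varrho\|_\beta\lesssim\sqrt T\,\eta^{L+1}\sqrt V=o(\sqrt V)$. For $h\in\mathcal H_0$, the definitions of $b_J$ and $G_J$ now give

$$\langle u,he\rangle=\sum_J(b_J+\hat h,h)-\sum_{J,l}\big((G_{J_l}-I)g_l^J,h\big)=\Big(2\hat h+\sum_{J,l}g_l^J+\varrho,\ h\Big). \tag{5.7}$$

Together with (5.6) and $\|g\|_\beta\le|g|_G$, this proves (a).

(b) Fix deterministic $\vartheta,\vartheta'$. The filters $\hat h$ and $\hat H^a(\vartheta')$ and the operator $G_A$ depend only on the data in $A$. Both filters defining $\hat s$ are monic, so $y_k^i$ cancels in $\hat s_k^i$. Hence $\hat s1_B$ is predictable for $\{\mathscr F_k^a\}$, and $\hat s1_D$ is predictable for $\{\mathscr F_k^{3-a}\}$.

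The filter $g_l^B$ depends only on the data of $\mathcal V_{3-a}$ and on the data of $\mathcal V_a$ before $B_l$ begins. It has no constant term. So $(g_l^Be)1_{B_l}$ is predictable for $\{\mathscr F_k^a\}$. In the same way, $(g_l^De)1_{D_l}$ is predictable for $\{\mathscr F_k^{3-a}\}$. This step is the only use of Assumption 4.4.

The residuals have polynomially bounded norms, and $\|\mathsf R^ax\|_\beta^2\le T\|x\|^2$. Hence $V$ is polynomially bounded, and by (5.6) so are the norms of these predictable signals. Apply (2.3) to each signal separately, and only then multiply by its scalar weight $\omega$. The weights sum to $O(L^3)$, so (5.6) gives

$$|\langle u,w\rangle|\lesssim\sqrt L\,\big(\sqrt V+L^3T^{-1/2}\big)\lesssim\sqrt{LV}.$$

(c) Taking $h=\hat h$ in (5.7) and adding $\langle u,\hat s\rangle$, we obtain

$$\langle u,\hat s+\hat he\rangle=Q_B(\hat h)+Q_D(\hat h)-\sum_{J,l}(b_{J_l},g_l^J)+o(V).$$

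The terms with $l\ge1$ total $O(L\eta V)=o(V)$.

For $l=0$, condition (T2) gives $\|e\|_{J\setminus J_0}^2\lesssim T/L$, so $\omega_J-\omega_{J_0}=O(1/L)$. Also, for $h\in\mathcal H_0$,

$$\|he\|_{J\setminus J_0}^2\le\sum_{l\ge1}\omega_{J_l}^{-1}(h,G_{J_l}h)\lesssim|h|_G^2/L.$$

These two bounds imply $|b_J-b_{J_0}|_*=o(\sqrt V)$. Therefore

$$\langle u,\hat s+\hat he\rangle=Q_B(\hat h)+Q_D(\hat h)-2(b_B,G_A^{-1}b_D)+o(V).$$

Take $g=\frac12G_A^{-1}(b_B+b_D)$. By (5.5) and (T1),

$$Q_B(\hat h+g)+Q_D(\hat h+g)=Q_B(\hat h)+Q_D(\hat h)-\tfrac12|b_B+b_D|_*^2+O(\eta V).$$

Since $\frac12|b_B+b_D|_*^2\ge2(b_B,G_A^{-1}b_D)$, assertion (c) follows. ∎

**Lemma 5.2.** *Almost surely the following holds. If $\vartheta$ is regular and a monic $F\in\mathcal H$ satisfies $\|Fe-w\|^2+\|F\|_\beta^2\lesssim L$, then $\|\hat H^a(\vartheta)-F_{\le p}\|_\beta=o(1)$.*

*Proof.* Put $h=1-F$, $s=Fe-w$, and $\Delta=\mathsf R^ae-h$. Since $e=he+s+w$, the normal equation gives

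$$|\Delta|_G^2=\omega_A\langle\Delta e,s\rangle_A-(h,\Delta)+\omega_A\langle\Delta e,w\rangle_A .$$

The first two terms are $O(\sqrt L\,|\Delta|_G)$. By (2.3) and (T2), $|\langle z^je,w\rangle_A|\lesssim\sqrt{TL}$ for all $j\ge1$. By (2.1) and (T2), $|\Delta|_1\lesssim T^{1/(4\beta)-1/2}|\Delta|_G$. Hence $|\Delta|_G\lesssim T^{1/(4\beta)}\sqrt L$, and

$$\|\Delta_{\le p}\|_\beta\le(1+p)^\beta|\Delta|_2\lesssim p^\beta\,T^{1/(4\beta)-1/2}\sqrt L .$$

This tends to zero because $\beta>1/2$ and $p=T^{o(1)}$. ∎

*Proof of Lemma 4.2.* Let $e=e(\theta_T^\circ)$. By (4.1) and (4.3),

$$\|Fe\|_J^2=\|w\|_J^2|FC|_2^2+O\big(T^{-\kappa}\|F\|_{\beta,T}^2\big).$$

Every $J\in\mathcal B$ has $\|w\|_J^2\asymp|J|\gtrsim T/L^2$. Using the last display first with $F=1$ and then with $F=h\in\mathcal H_0$, we get $\|e\|_J^2\asymp|J|$ and

$$(h,G_Jh)=\big(1+O(L^2T^{-\kappa})\big)\Big(T\frac{|hC|_2^2}{|C|_2^2}+\|h\|_\beta^2\Big).$$

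The last factor does not depend on $J$. So (T1) holds, and (T2) holds with bounded $M$.

Lemma 5.2 with $F=H$ gives $\hat H^a(\theta_T^\circ)\to H$ in $\mathcal H$. Continuity of inversion then gives (T3). Finally, $e=(1-H)e+w+H\delta$. By Lemma 5.1(a) and (b), $|S|\lesssim\sqrt{LV}$ for every $\vartheta'$ and $a$. This is (T4). ∎

*Proof of Lemma 4.3.* Let $M_T(\vartheta)\le M$, and define

$$\Psi(h)=1+\|(1-h)e-w\|^2+\|h\|_\beta^2,\qquad E=\min_{h\in\mathcal H_0}\Psi(h).$$

We first show that $E\lesssim L$, using the tests with $\vartheta'=\theta_T^\circ$.

*Step 1: replacing $\hat w$ by $w$.* Fix $a$. Define $\hat\Psi$ like $\Psi$, with $\hat w$ in place of $w$, so that $V=\hat\Psi(\hat h)$. By Lemma 4.2 and (4.3),

$$\hat w=Kw+\delta',\qquad K=\hat H^a(\theta_T^\circ)C\to1\ \text{in }\mathcal H,\qquad \|\delta'\|=o(1).$$

Define a bijection $h\mapsto h^\sharp$ of $\mathcal H_0$ by $1-h^\sharp=K^{-1}(1-h)$. Then $(1-h^\sharp)e-w=K^{-1}\big((1-h)e-\hat w+\delta'\big)$. By (2.1) and (2.2), uniformly in $h$,

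$$\big\|[(1-h^\sharp)e-w]-[(1-h)e-\hat w]\big\|+\|h^\sharp-h\|_\beta=o(1)\,\hat\Psi(h)^{1/2}. \tag{5.8}$$

In particular, $\min\hat\Psi\asymp E$. Let $\tilde h$ minimize $\hat\Psi$. Since $\hat h$ minimizes $Q_A$,

$$|\tilde h-\hat h|_G^2=Q_A(\tilde h)-Q_A(\hat h)\lesssim E.$$

By (5.4), it follows that $V\lesssim E$.

*Step 2: the consequence of one test.* Write $e=w+[(1-\hat h^\sharp)e-w]+\hat h^\sharp e$. By (5.8) and Lemma 5.1(a) and (b),

$$S=\langle u,\hat s+\hat he\rangle+O(\sqrt{LV})+o(V).$$

Take $g$ from Lemma 5.1(c). By (T4) and Step 1,

$$Q_B(\hat h+g)+Q_D(\hat h+g)\lesssim\sqrt{LE}+o(E).$$

By (5.4), $\hat\Psi(\hat h+g)\lesssim E$. So (5.8) shows that $h^a=(\hat h+g)^\sharp$ satisfies

$$\|(1-h^a)e-w\|_{B^a}^2+\|(1-h^a)e-w\|_{D^a}^2+\|h^a\|_\beta^2\lesssim\sqrt{LE}+o(E). \tag{5.9}$$

*Step 3: combining the two tests.* Since $B^1\subset D^2$, the bounds (5.9) for $a=1,2$ give

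$$\|(h^1-h^2)e\|_{B^1}^2+\|h^1-h^2\|_\beta^2\lesssim\sqrt{LE}+o(E).$$

By (5.4), the same bound holds with $[T]$ in place of $B^1$. Thus $h^1$ obeys the bound in (5.9) on $D^2$ as well as on $D^1$. Hence $E\le\Psi(h^1)\lesssim1+\sqrt{LE}+o(E)$, which gives $E\lesssim L$.

*Step 4: inversion.* Let $F=1-h^*$, where $h^*$ minimizes $\Psi$. Write $\hat H=\hat H^1(\vartheta)$. By Lemma 5.2,

$$|F-\hat H|_1\lesssim\|F_{\le p}-\hat H\|_\beta+p^{1/2-\beta}\|F\|_\beta=o(1).$$

By (T3), the filter $\Delta=1-\hat H^{-1}F$ has $|\Delta|_1=o(1)$ and $\|\Delta\|_\beta\lesssim\sqrt L$. By the second inequality in (2.2), the series $F^{-1}=\hat H^{-1}\sum_{q\ge0}\Delta^q$ converges in $\mathcal H$. It gives $\|F^{-1}\|_\beta\lesssim\sqrt L$ and $|F^{-1}-\hat H^{-1}|_1=o(1)$. ∎

### 5.3. Proof of Theorem 4.6

We will use a self-tuning regulator that makes the output resemble white noise. Its learning error has decaying power. The following deterministic lemma shows that such a signal supplies excitation.

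**Lemma 5.3.** *Let $\xi$ be a signal with $\|F\xi\|_{[t]}^2+\|F\|_\beta^2\asymp\|F\|_{\beta,t}^2$ uniformly in $F\in\mathcal H$. Let $x$ be a signal with $\|x\|_{[t]}^2=t^{\nu+o(1)}$, where $0<\nu<1$. Then, for every $c_0\in\mathcal H_0$,*

$$\mu_T:=\min_{c\in\mathcal H_0}\big\{\|x+c_0\xi+c\xi\|_{[T]}^2+\|c\|_\beta^2\big\}=T^{\nu+o(1)}.$$

*Proof.* Translating $c$ changes the minimum by at most a factor of two and an additive constant. So we may take $c_0=0$. Then $\mu_T\le\|x\|_{[T]}^2$, which is the upper bound.

The minimizer has $\|c\xi\|_{[T]}^2+\|c\|_\beta^2\le T^{\nu+o(1)}$, and hence $|c|_2^2\le T^{\nu-1+o(1)}$. For $t=\lfloor T^b\rfloor$ with $0<b<1$, we get

$$T^{b\nu+o(1)}=\|x\|_{[t]}^2\le2\mu_T+2\|c\xi\|_{[t]}^2\lesssim\mu_T+T^{b+\nu-1+o(1)}.$$

Since $b+\nu-1<b\nu$, this gives $\mu_T\ge T^{b\nu-o(1)}$. Let $b\uparrow1$. ∎

*Proof of Theorem 4.6.*

*Step 1: the regulator.* Choose $\nu\in(\gamma,1/(2\beta+1))$ and put $\alpha=1/(2\nu)$, so that $\alpha>\beta+1/2$. Let $h=\sum_{j\ge1}h_jz^j$ have independent coefficients $h_j\sim N(0,\tau^2(1+j)^{-2\alpha})$, independent of $w$. Then $\mathbb E\|h\|_\beta^2$ is a finite multiple of $\tau^2$. For small $\tau>0$, the event

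$$\Omega_1=\{1-h\text{ is invertible in }\mathcal H,\ \|(1-h)^{-1}-1\|_\beta\le\varepsilon\}$$

therefore has positive probability.

The feedback law computes $e=y-\phi[1]$ and sets

$$\bar h_t=\arg\min_{g:\,g_0=0}\big\{\|e-ge\|_{[t]}^2+\tau^{-2}\|g\|_\alpha^2\big\},\qquad \phi_t^i=-(\bar h_te)_{t+1}^i. \tag{5.10}$$

Let $\mathbb P$ be the joint law of $h$ and the signals when $\theta=1$ and $C=(1-h)^{-1}$, the inverse being taken as a formal series. Under $\mathbb P$, $e=he+w$. Let $\mathbb P_0$ be the law when $(\theta,C)=(0,1)$. Under $\mathbb P_0$, $y=w$ whatever the feedback.

Let $\mathscr Y_t$ be generated by the outputs up to time $t$, or equivalently by $e$ up to time $t$. Under $\mathbb P$, the conditional law of $h$ given $\mathscr Y_t$ is Gaussian. Its mean is $\bar h_t$, and its precision form is

$$\Pi_t(g)=\|ge\|_{[t]}^2+\tau^{-2}\|g\|_\alpha^2 .$$

We have $y=w+\zeta$, where $\zeta_k=((h-\bar h_{k-1})e)_k\in\mathbb R^n$. Given $\mathscr Y_{k-1}$,

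$$\zeta_k\sim N(0,\Sigma_k),\qquad y_k\sim N(0,I+\Sigma_k),\qquad (\Sigma_k)_{ii}=\sup_{g\neq0,\ g_0=0}\frac{((ge)_k^i)^2}{\Pi_{k-1}(g)} .$$

*Step 2: the size of the learning error.* On $\Omega_1$ we have $e=Cw$. By (4.2), $\Pi_t(g)\asymp\|g\|_{\alpha,t}^2$ a.s. there. Also $\max_{i,\,k\le t}|e_k^i|\lesssim\sqrt{\log t}$. The last inequality in (2.1), with $\alpha$ in place of $\beta$, now gives

$$\operatorname{Tr}\Sigma_k\lesssim k^{\nu-1}\log k\quad\text{a.s. on }\Omega_1. \tag{5.11}$$

Gaussian tail bounds and the Borel–Cantelli lemma give $|\zeta_k|^2\lesssim\operatorname{Tr}\Sigma_k\cdot\log k$. Hence $\|\zeta\|_{[t]}^2\lesssim t^\nu\log^2t$ a.s. on $\Omega_1$.

For the reverse bound, put $q=\lfloor t^\nu/\log t\rfloor$. Let $\mathcal E_t\in\mathscr Y_t$ be the event that $\|ge\|_{[t]}^2\ge\frac12\Pi_t(g)$ for all $g\in\mathcal H_0$ of degree at most $q$. Such $g$ have $\|g\|_\alpha^2=o(t)|g|_2^2$. So $\mathcal E_t$ occurs for all large $t$, a.s. on $\Omega_1$.

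Given $\mathscr Y_t$, the restriction of $\zeta=he+\phi[1]$ to $[t]$ is Gaussian. The nonzero eigenvalues of its covariance are those of the form $\|ge\|_{[t]}^2$ relative to $\Pi_t$. On $\mathcal E_t$, at least $q$ of them are $1/2$ or more. Whatever the mean, it follows that $\mathbb E[\exp(-\|\zeta\|_{[t]}^2)\,|\,\mathscr Y_t]\le2^{-q/2}$ on $\mathcal E_t$. Thus

$$\mathbb P\big(\mathcal E_t,\ \|\zeta\|_{[t]}^2\le q/4\big)\le \exp(q/4)\,2^{-q/2},$$

which is summable in $t$. We conclude that

$$\|\zeta\|_{[t]}^2=t^{\nu+o(1)}\quad\text{a.s. on }\Omega_1. \tag{5.12}$$

*Step 3: the likelihood ratio.* Let $\ell_t$ be the density of $\mathbb P$ with respect to $\mathbb P_0$ on $\mathscr Y_t$. Under $\mathbb P$, the vector $\chi_k=(I+\Sigma_k)^{-1/2}y_k$ is standard Gaussian given $\mathscr Y_{k-1}$, and

$$2\log\ell_t=\sum_{k\le t}\big(\chi_k^\top\Sigma_k\chi_k-\operatorname{Tr}\Sigma_k\big)+\sum_{k\le t}\big(\operatorname{Tr}\Sigma_k-\log\det(I+\Sigma_k)\big).$$

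Since $\nu<1/2$, (5.11) gives $\sum_k\operatorname{Tr}(\Sigma_k^2)<\infty$ a.s. on $\Omega_1$. The first sum is a local martingale with predictable variation $2\sum_k\operatorname{Tr}(\Sigma_k^2)$. The terms of the second lie between $0$ and $\frac12\operatorname{Tr}(\Sigma_k^2)$. So both sums converge, and $\sup_t\ell_t<\infty$ a.s. on $\Omega_1$.

For every $R>0$ and every measurable set $\mathcal N$ of output sequences,

$$\mathbb P\big(y\in\mathcal N,\ \sup_t\ell_t\le R\big)\le R\,\mathbb P_0(y\in\mathcal N). \tag{5.13}$$

This is immediate for cylinder sets and extends by the monotone class theorem. In particular, every $\mathbb P_0$-almost sure property of $y$ holds $\mathbb P$-a.s. on $\Omega_1$. By (4.2), both $w$ and $y$ can therefore serve as $\xi$ in Lemma 5.3 there.

*Step 4: excitation under both explanations.* Let $\lambda_T^0$ be defined by (3.2) with $y$ in place of $w$. It is computable from the data, and it equals $\lambda_T$ under $\mathbb P_0$. On $\Omega_1$,

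$$\phi[1]=\zeta-(C-1)w=C\zeta-(C-1)y,\qquad \|C\zeta\|_{[t]}\asymp\|\zeta\|_{[t]} .$$

By (5.12) and Lemma 5.3,

$$r_T=O(T),\qquad \lambda_T=T^{\nu+o(1)},\qquad \lambda_T^0=T^{\nu+o(1)}\qquad\text{a.s. on }\Omega_1. \tag{5.14}$$

Fix $\gamma'\in(\gamma,\nu)$. For a large integer $R$, the event

$$\Omega_2=\Omega_1\cap\{\sup_t\ell_t\le R\}\cap\{r_T\le RT\text{ and }\lambda_T^0\ge T^{\gamma'}\text{ for all }T\ge R\}$$

has positive probability. The final feedback law follows (5.10) until the first $T\ge R$ at which $r_T>RT$ or $\lambda_T^0<T^{\gamma'}$. From then on it uses $\phi_k^i=k^{-1/4}$.

If this switch occurs, then $r_T=O(\sqrt T)$, and Lemma 5.3 gives $\lambda_T=T^{1/2+o(1)}$ a.s., for any system. If it does not occur, the system $(0,1)$ satisfies the bounds in (i) by construction. The system $(1,(1-h)^{-1})$ then satisfies them by (5.14) and Fubini's theorem, for almost every $h$ in $\Omega_1$. Let $\mathcal S$ consist of these systems and $(0,1)$. This proves (i).

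*Step 5: no consistent estimator exists.* Suppose that $\theta_T$ is consistent in probability on $\mathcal S$. Since the feedback law is deterministic, $\theta_T$ is a function of the outputs. On $\Omega_2$ no switch occurs, so the outputs there are those generated by (5.10).

Consistency for the systems with $\theta=1$ and dominated convergence give $\mathbb P(\Omega_2,\ \theta_T\le1/2)\to0$. Consistency for $(0,1)$ and (5.13) give

$$\mathbb P(\Omega_2,\ \theta_T>1/2)\le R\,\mathbb P_0(\theta_T>1/2)\to0 .$$

Together these contradict $\mathbb P(\Omega_2)>0$. This proves (ii). ∎

## 6. An example

Take $\beta=1$ and $\gamma=3/10$. Let the feedback law and the family $\mathcal S$ be those of Theorem 4.6 for $n=1$. Consider two sensors that observe copies of the same system in $\mathcal S$. Their Gaussian innovations are independent, and each runs its own regulator.

Each sensor has excitation that outgrows $T^{3/10}$, far more than the Lai–Wei condition asks for. Yet by Theorem 4.6, neither sensor has an estimator that is consistent on $\mathcal S$.

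Together they satisfy Assumption 4.4, and their joint excitation is at least that of either sensor. Theorem 4.4 gives, for every system in $\mathcal S$,

$$|\hat\theta_T-\theta|^2=O(T^{-3/10}\log T),\qquad |\hat C_T-C|_1\to0\quad\text{a.s.}$$

Both features of the example matter. If the regulators may share data, Theorem 4.6 with $n=2$ shows that the same lower bound on excitation no longer suffices.

If the loops stay independent but may have different noise filters from $\mathcal S$, with a common $\theta$, consistent estimation is again impossible. To see this, apply Step 5 of subsection 5.3 to $\mathbb P\otimes\mathbb P$ and $\Omega_2\times\Omega_2$, with $R^2$ in place of $R$.

## 7. Concluding remarks

This paper examined the excitation needed for scalar-output identification under feedback with a common minimum-phase noise filter of infinite order. Under Assumptions 4.1–4.3, the critical exponent for a general network is $1/(2\beta+1)$. Two independent groups instead attain the Lai–Wei rate $\log T/\lambda_T$. Cooperation can therefore change the order of the excitation required, in addition to pooling the excitation available.

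The algorithm is not recursive, and it uses the smoothness $\beta$ and the partition. The quantity $\lambda_T$ accounts for all noise lags, so our results complement the finite-order theory of [9] and do not contain it. We have not shown that the factor $\log T$ is necessary. Natural next problems are a recursive version with limited communication, vector outputs, and time-varying noise filters.
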